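# COUNTING THE NONQUADRATIC STEPS OF SECOND-ORDER ALGORITHMS FOR GENERALIZED FINITE MIN-MAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local behavior of the Polak–Qi–Sun Newton method for generalized min-max problems built from $q$ strongly convex functions of $n$ variables. We fix the number of max functions and the bounds on convexity and smoothness, and assume nothing about degeneracy. With $r=\min\{n,q\}$, we prove that all but $O(rq\log 2r)$ steps are quadratic, with a constant independent of $n$, $q$, and the individual problem. Already for ordinary min-max problems, $\Omega(rq)$ steps can have order arbitrarily close to $3/2$. We then give a local algorithm, based on a weighted vote among index sets, that takes only $O(r\log(2q/r))$ nonquadratic steps. For ordinary min-max problems and sufficiently high accuracy, the resulting additive term in the number of evaluations is of optimal order among deterministic second-order algorithms.

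**Key words.** generalized min-max problems, second-order methods, quadratic convergence, degeneracy, oracle complexity

**AMS subject classifications.** 65K05, 90C47, 90C60

## 1. Introduction.

A generalized finite min-max problem has the form

$$\mathbf P\qquad \min_{x\in\Re^n} f^0(x),\qquad f^0(x):=F(\psi(x)),\qquad \psi^j(x):=\max_{k\in I_j}f^k(x),\quad j\in\mathbf m. \tag{1.1}$$

Here $\mathbf m:=\{1,\dots,m\}$, and $I_1,\dots,I_m$ is a partition of $\mathbf q:=\{1,\dots,q\}$. The case $m=1$, $F(p)=p$ is the *ordinary* min-max problem. We write $j(k)$ for the index with $k\in I_{j(k)}$, and $B(z,R)$ for a closed Euclidean ball. Fix $M\ge5$.

*Assumption* 1.1.

(a) The functions $F$ and $f^k$, $k\in\mathbf q$, are twice continuously differentiable, $F$ is convex, and $\partial F/\partial p^j\ge 1/M$ and $\nabla^2f^k\succeq I/M$ everywhere. In particular, $\mathbf P$ has a unique solution $\hat x$.

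(b) On $B(\hat x,1)$, the gradient and Hessian of each $f^k$, $k\in\mathbf q$, have norm at most $M$, and the Hessian is $M$-Lipschitz. The same holds for $F$ on $B(\psi(\hat x),1)$.

Unless stated otherwise, all constants, including those in $O(\cdot)$, depend only on $M$ and $m$.

For $k\in\mathbf q$, let $f^k_x$ be the second-order Taylor polynomial of $f^k$ at $x$. Let $F_x$ be that of $F$ at $\psi(x)$, and let $\psi_x^j:=\max_{k\in I_j}f_x^k$. Extending the method of Polak, Mayne, and Higgins [9], Polak, Qi, and Sun [10] minimize a convex model suggested by Rockafellar:

$$f_x^0(y):=\min_{p\ge\psi_x(y)}F_x(p),\qquad N(x):=\arg\min_{y\in\Re^n} f_x^0(y). \tag{1.2}$$

Near $\hat x$, their Algorithm 3.1 reduces to the iteration

$$x_{i+1}=N(x_i), \tag{1.3}$$

which we call Newton's method. They prove that the errors $e_i:=\|x_i-\hat x\|$ satisfy $e_{i+1}=O(e_i^{3/2})$. This estimate needs neither linear independence nor strict complementarity, and it does not deteriorate with $q$. That uniformity is what allows them to pass to semi-infinite problems.

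The exponent $3/2$ also appears in Anitescu's analysis of degenerate nonlinear programs [2] and in the model estimates of Gebken and Ulbrich [5]. On the other hand, Fukushima, Luo, and Tseng [4] obtained a quadratic rate for the corresponding method for convex programs (see also [13]). For a single finite problem, such a rate is to be expected from the stability results of Robinson [11] and Hoffman [6], and we do not claim it as new.

The quadratic rate is not uniform, however. Consider $\max\{\frac12x^2,\frac12x^2+\delta x\}$. An error of $\delta^2$ in the value of the second function moves the minimizer by $\delta$. Taylor models have value errors of order $e_i^3$, so for functions that resemble these two near the solution, a step taken when $e_i^3\approx\delta^2$ may have order only $3/2$. Since $\delta$ is arbitrary, this can happen arbitrarily late.

We ask *how many times* it can happen. Call step $i$ *$K$-slow* if $e_{i+1}>Ke_i^2$, and set

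$$r:=\min\{n,q\},\qquad \ell:=\min\{n,\lfloor q/2\rfloor\},\qquad L(\varepsilon):=\log_2\log_2(1/\varepsilon).$$

For $q\ge2$ we have $r/3\le\ell\le r$. We find constants $K$ and $\rho$ for which the following hold when $e_0\le\rho$.

(i) Newton's method takes $O(rq\log 2r)$ $K$-slow steps. It therefore reaches accuracy $\varepsilon$ in $L(\varepsilon)+O(rq\log 2r)$ iterations.

(ii) For $q\ge2$, there are ordinary min-max problems on which $\ell(q-\ell)$ of its steps have order as close to $3/2$ as we please.

(iii) Another algorithm, which also evaluates the data at one point per iteration, needs only $L(\varepsilon)+O(r\log(2q/r))$ iterations.

(iv) For $q\ge2$, every deterministic second-order algorithm needs $L(\varepsilon)+\Omega(r\log(2q/r))-O(1)$ iterations on some ordinary min-max problem, for all sufficiently small $\varepsilon$.

Thus, for ordinary min-max problems in fixed dimension, degeneracy costs Newton's method $\Theta(q)$ iterations in the worst case, of which only $\Theta(\log q)$ are unavoidable. We know of no earlier bounds of this kind for these problems. The uniform estimate of [10] gives $L(\varepsilon)/\log_2(3/2)+O(1)$ iterations, or about $1.71\,L(\varepsilon)$.

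Several of our tools come from elsewhere. Charging slow progress to a limited number of critical scales is familiar from interior point methods [15], where singular values have also been used to mark the scales [1]. In our setting exponentially many submatrices contribute scales, and we bound the number of distinct ones by a counting argument of the type used by Strassen [14] and by Shoup and Smolensky [12] in algebraic complexity. The algorithm in (iii) uses the weighted majority rule of Littlestone and Warmuth [7]. The proof of (iv) uses a resisting oracle, as do the $\Omega(\log\log(1/\varepsilon))$ bounds for smooth problems in [8] and [3].

Section 2 derives an error inequality from the optimality conditions. Sections 3–6 prove (i)–(iv), in that order, and section 7 discusses what remains open.

## 2. Optimality conditions.

Let $g_k:=\nabla f^k(\hat x)$ and $b_k:=\psi^{j(k)}(\hat x)-f^k(\hat x)\ge0$. Define matrices $E$ and $A$, each with $q$ columns, by

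$$(Eu)^j:=\sum_{k\in I_j}u^k,\qquad Au:=\Big(\sum_k u^kg_k,\ \sum_k u^kb_k,\ Eu\Big)\in\Re^{n}\times\Re\times\Re^m. \tag{2.1}$$

Problem $\mathbf P$ is equivalent to minimizing $F(p)$ subject to $f^k(x)\le p^{j(k)}$, $k\in\mathbf q$. This convex program satisfies Slater's condition, so there is a multiplier $\hat\mu\in\Re^q_+$ with

$$A\hat\mu=(0,\,0,\,\nabla F(\psi(\hat x))). \tag{2.2}$$

By Carathéodory's theorem, applied to the columns with $b_k=0$, we can fix $\hat\mu$ so that its support $\hat J$ has at most $\nu:=\min\{n+m,q\}$ elements.

The next lemma is essentially contained in [10]. We include a proof to exhibit the uniformity of its constants.

LEMMA 2.1. *Suppose that Assumption 1.1 holds. There are constants $\bar\rho,K_1>0$ such that, if $\eta\in(0,\bar\rho]$ and $\|x-\hat x\|\le\eta$, then $N(x)$ is a single point,*

$$\|N(x)-\hat x\|\le K_1\eta^{3/2}, \tag{2.3}$$

*and the minimum defining $f^0_x(N(x))$ is attained at $p=\psi_x(N(x))$.*

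*Proof.* Near $\hat x$ we have $\psi_x(y)-\psi(x)=O(\|y-x\|)$. Hence there is a ball $U$ of constant radius about $\hat x$ such that, for $x,y\in U$, the points $\psi(y)$ and $\psi_x(y)$ lie in $B(\psi(\hat x),1)$ and every component of $\nabla F_x(\psi_x(y))$ is at least $1/(2M)$. Convexity of $F_x$ and Taylor's theorem then give

$$f^0_x(y)=F_x(\psi_x(y))=f^0(y)+O(\|y-x\|^3),\qquad x,y\in U. \tag{2.4}$$

The function $f_x^0$ is convex on $\Re^n$, being a partial minimum of a jointly convex problem. Each $\psi_x^j$ is strongly convex with modulus $1/M$. The gradient inequality for $F_x$ therefore shows that $f_x^0$ is strongly convex on $U$ with modulus $c:=1/(2M^2)$. The same is true of $f^0$.

Consequently, for $\|y-\hat x\|\le\eta$,

$$f_x^0(y)-f_x^0(\hat x)\ge \tfrac c2\|y-\hat x\|^2-O(\eta^3).$$

For $K_1$ large and $\bar\rho$ small, the right side is positive on the sphere $\|y-\hat x\|=K_1\eta^{3/2}\le\eta$. All minimizers of $f_x^0$ thus lie inside this sphere, where $f_x^0$ is strongly convex. ∎

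Let $h=N(x)-x$, and let $\theta(x)=f_x^0(N(x))-f^0(x)$ be the optimality function of [10]. The proof also gives $\theta(x)\le-\frac c2\|h\|^2$ and $f^0(x+h)-f^0(x)\le\theta(x)+O(\|h\|^3)$. So the step-size rule of [10], with parameter $\alpha\in(0,1)$, accepts the unit step in a ball whose radius depends only on $M$, $m$, and $\alpha$. This justifies studying (1.3).

We now relax the optimality conditions of the model problem. Define the slacks

$$s^k(x,y):=\psi_x^{j(k)}(y)-f_x^k(y)\ge0,\qquad k\in\mathbf q.$$

DEFINITION 2.2. *Let $J\subset\mathbf q$. A point $y$ is a $J$-candidate for $(x,\eta)$, with multiplier $\mu\in\Re^q_+$, if $\mu$ is supported in $J$ and*

$$\begin{aligned}&\|y-N(x)\|\le\Gamma\eta^{3/2},&& s^k(x,y)\le\Gamma\eta^3\quad(k\in J),\\ &\Big\|\sum_k\mu^k\nabla f_x^k(y)\Big\|\le\Gamma\eta^2,&&\|E\mu-\nabla F_x(\psi_x(y))\|\le\Gamma\eta^2.\end{aligned} \tag{2.5}$$

To choose the constant $\Gamma$, note that for $x,y\in B(\hat x,\eta)$ and $\eta\le\bar\rho$,

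$$\begin{gathered}f_x^k(y)=f^k(y)+O(\eta^3),\qquad \nabla f_x^k(y)=\nabla f^k(y)+O(\eta^2),\\ \nabla F_x(\psi_x(y))=\nabla F(\psi_x(y))+O(\eta^2).\end{gathered} \tag{2.6}$$

By (2.2), (2.3), and (2.6), we can fix $\Gamma$ so that $\hat x$ is a $\hat J$-candidate, with multiplier $\hat\mu$, whenever $\|x-\hat x\|\le\eta\le\bar\rho$. We then decrease $\bar\rho$ so that $(\Gamma+K_1)\bar\rho^{1/2}\le1$. Every candidate then lies in $B(\hat x,\eta)$.

The point $N(x)$ is also a candidate. Indeed, by Lemma 2.1, the KKT conditions of the model problem supply a multiplier $\mu$ for which all left sides in (2.5) vanish, with $J$ the support of $\mu$.

LEMMA 2.3. *Suppose that Assumption 1.1 holds, that the constant $\bar\rho$ is small enough, and that $\|x-\hat x\|\le\eta\le\bar\rho$ with $\eta>0$. Let $y$ be a $J$-candidate for $(x,\eta)$ with multiplier $\mu$. Put $w:=\hat\mu-\mu$, $d:=\|y-\hat x\|$, and $s:=s(x,y)$. Then*

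$$\|w\|_1=O(1),\qquad \|Aw\|=O(d+\eta^2), \tag{2.7}$$

*and, for every $u\in\Re^q$,*

$$\frac{d^2}{2M^2}+\langle s,u\rangle\le O\big(\eta^2d+\eta^4+\eta^3\|u\|_1+\|A(u-w)\|\big). \tag{2.8}$$

*Proof.* Let $\xi:=y-\hat x$, $z:=\psi_x(y)-\psi(\hat x)$, and $\zeta:=(-\xi,1,z)$. We have $d=O(\eta^{3/2})$, $\|z\|=O(d+\eta^3)$, and $\|\zeta\|=O(1)$. Since $d^2=O(\eta^3)$, (2.6) gives $f_x^k(y)=f^k(\hat x)+\langle g_k,\xi\rangle+O(\eta^3)$. Hence

$$s^k=z^{j(k)}+b_k-\langle g_k,\xi\rangle+O(\eta^3)=(A^T\zeta)^k+O(\eta^3),\qquad k\in\mathbf q. \tag{2.9}$$

In particular, $b_k=O(d+\eta^3)$ for $k\in J$.

Let $C:=\nabla^2F(\psi(\hat x))\succeq0$. By (2.5) and (2.6),

$$E\mu=\nabla F(\psi(\hat x))+Cz+O(\eta^2).$$

For small $\bar\rho$, this implies $1/(2M)\le\|\mu\|_1=O(1)$. Thus $H:=\sum_k\mu^k\nabla^2f^k(\hat x)$ satisfies $H\succeq I/(2M^2)$ and $\|H\|=O(1)$. Again by (2.5) and (2.6), $\sum_k\mu^kg_k=-H\xi+O(\eta^2)$. Subtracting from (2.2), we obtain

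$$Aw=\big(H\xi+O(\eta^2),\ -\langle b,\mu\rangle,\ -Cz+O(\eta^2)\big).$$

This proves (2.7). Since $\langle b,\mu\rangle\ge0$ and $\langle z,Cz\rangle\ge0$, it also gives

$$\langle\zeta,Aw\rangle\le-\frac{d^2}{2M^2}+O(\eta^2d+\eta^4).$$

Finally, (2.9) shows that $\langle s,u\rangle=\langle\zeta,Aw\rangle+O(\|A(u-w)\|+\eta^3\|u\|_1)$, and (2.8) follows. ∎

## 3. Rate of convergence of Newton's method.

To get a quadratic estimate from (2.8), we need a short vector $u$ with nearly the same image as $w$. The obstruction is measured by the numbers

$$\sigma(J):=\min\{\|Au\| : \operatorname{supp}u\subset J,\ \|u\|_1=1\},\qquad \emptyset\ne J\subset\mathbf q. \tag{3.1}$$

LEMMA 3.1. *Suppose that $0<\beta<\gamma$ and that no $\sigma(J)$ lies in $(\beta,\gamma)$. Then for every $w\in\Re^q$ there is a $u\in\Re^q$, each nonzero component of which has the sign of the corresponding component of $w$, such that*

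$$\|A(u-w)\|\le2q\beta\|w\|_1,\qquad \|u\|_1\le\|Au\|/\gamma.$$

*Proof.* Start with $u=w$, and let $J$ be the support of $u$. If $u=0$ or $\sigma(J)\ge\gamma$, stop. Otherwise there is a $v$ supported in $J$ with $\|v\|_1=1$ and $\|Av\|\le\beta$. Replacing $v$ by $-v$ if necessary, assume that $\sum_{k\in J}\operatorname{sign}(u^k)v^k\le0$. Then $u^kv^k<0$ for some $k$.

Let $t>0$ be the first value at which a component of $u+tv$ indexed by $J$ vanishes. No sign is reversed, and $\|u+tv\|_1\le\|u\|_1\le\|w\|_1$. It follows that $t\le2\|w\|_1$. Replace $u$ by $u+tv$ and repeat. There are at most $q$ replacements, and each changes $Au$ by at most $2\beta\|w\|_1$. ∎

PROPOSITION 3.2. *Suppose that Assumption 1.1 holds. There is a constant $K_2\ge1$ such that, if $0<e:=\|x-\hat x\|\le\min\{\bar\rho,1/q\}$ and no $\sigma(J)$ lies in $(e^5,e)$, then $\|N(x)-\hat x\|\le K_2e^2$.*

*Proof.* Apply Lemma 2.3 with $\eta=e$, $y=N(x)$, and $\mu$ a KKT multiplier of the model problem. Take $u$ from Lemma 3.1 with $\beta=e^5$ and $\gamma=e$. By (2.7),

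$$\|A(u-w)\|=O(e^4),\qquad \|u\|_1=O\big((d+e^2)/e\big).$$

If $s^k>0$, then $\mu^k=0$, so $w^k\ge0$ and $u^k\ge0$. Thus $\langle s,u\rangle\ge0$, and (2.8) yields $d^2=O(e^2d+e^4)$. Hence $d=O(e^2)$. ∎

There are $2^q-1$ numbers $\sigma(J)$. The next lemma shows that few of them can be separated in the way that Newton errors are, because they are all governed by the same $(r+1)q$ real parameters.

LEMMA 3.3. *Let $A$ be any matrix of the form (2.1). Suppose that the numbers $\sigma_a:=\sigma(J_a)$, $a=1,\dots,S$, are positive and satisfy*

$$\sigma_1\le(2q)^{-2},\qquad \sigma_{a+1}\le\sigma_a^3\quad(a<S).$$

*Then $S=O(rq\log 2r)$, with an absolute constant.*

*Proof.* After a rotation, which changes no $\sigma(J)$, we may assume that all $g_k$ lie in $\Re^r\times\{0\}$. Regard their first $r$ components and the $b_k$ as $V:=(r+1)q$ variables. With $A_J$ the submatrix of columns in $J$, define the integer polynomials

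$$P_J:=\det(A_J^TA_J),\qquad Q_J:=\sum_{k\in J}P_{J\setminus\{k\}},\qquad P_\emptyset:=1.$$

Only $r+1$ rows of $A$ contain variables. By the Cauchy–Binet formula, these polynomials therefore have degree at most $D:=2r+2$. Define the *length* of a polynomial as the sum of the absolute values of its coefficients. Each entry of $A^TA$ has length at most $r+2$, so $P_J$ and $Q_J$ have length at most $\Lambda:=q\cdot q!\,(r+2)^q$.

Let $t_a$ be the value of $P_{J_a}/Q_{J_a}$ at the given matrix. It is the reciprocal of the trace of $(A_{J_a}^TA_{J_a})^{-1}$. Comparing both $t_a$ and $\sigma_a^2$ with the least eigenvalue of $A_{J_a}^TA_{J_a}$, we find

$$\sigma_a^2/q\le t_a\le q\sigma_a^2.$$

Hence $t_1\le\frac12$ and $t_{a+1}\le q\sigma_a^6\le\sigma_a^4/q^2\le t_a^2$. By induction, $t_a\le\frac12t_1\cdots t_{a-1}$.

Consider the $2^S$ products $\prod_{a\in T}t_a$, $T\subset\{1,\dots,S\}$. By looking at the largest index in which two sets differ, we see that any two of these products differ by a factor of at least $2$. Each product thus exceeds the sum of all smaller ones, so distinct families of products have distinct sums. It follows that the $2^{2^S}$ polynomials

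$$\sum_{T\in\mathcal T}\ \prod_{a\in T}P_{J_a}\prod_{a\notin T}Q_{J_a}, \tag{3.2}$$

where $\mathcal T$ ranges over all families of subsets of $\{1,\dots,S\}$, are distinct.

Each polynomial (3.2) has degree at most $SD$ and integer coefficients of absolute value at most $(2\Lambda)^S$. There are at most $(6\Lambda)^{SW}$ such polynomials, where $W:=\binom{SD+V}{V}$. Consequently,

$$2^S\le SW\log_2(6\Lambda). \tag{3.3}$$

We may assume that $y:=S/V\ge1$, and then $W\le(6Dy)^V$. Take logarithms in (3.3) and divide by $V$. Since $\log_2\log_2(6\Lambda)=O(V)$, we get $y\le2\log_2y+\log_2D+O(1)$. Thus $y=O(\log D)$. ∎

THEOREM 3.4. *There are constants $K,\rho>0$, depending only on $M$ and $m$, with the following property. If Assumption 1.1 holds and $\|x_0-\hat x\|\le\rho$, then the sequence (1.3) has $O(rq\log2r)$ $K$-slow steps. For every $\varepsilon\in(0,\frac12]$, it satisfies $e_i\le\varepsilon$ after at most $L(\varepsilon)+O(rq\log2r)$ iterations.*

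*Proof.* Let $K=K_2$, and choose $\rho\le\min\{\bar\rho,1/(2K)\}$ with $K_1\rho^{1/6}\le1$. By Lemma 2.1, $e_{i+1}\le e_i^{4/3}$. After $O(\log\log4q)$ iterations we therefore have $e_i\le(2q)^{-2}$.

For each later $K$-slow step $i$, Proposition 3.2 provides a set $J_i$ with $e_i^5<\sigma(J_i)<e_i$. If $i'\ge i+10$ is another such step, then, since $(4/3)^{10}>15$,

$$\sigma(J_{i'})<e_{i'}\le e_i^{15}<\sigma(J_i)^3.$$

Applying Lemma 3.3 to every tenth of these steps proves the first assertion.

The sequence $Ke_i$ is nonincreasing, starts at or below $\frac12$, and satisfies $Ke_{i+1}\le(Ke_i)^2$ at every step that is not $K$-slow. This proves the second assertion. ∎

## 4. Problems on which Newton's method takes many slow steps.

Our lower bounds are obtained by adding small localized terms to quadratic functions. Fix a smooth function $\chi:\Re\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[1,\infty)$. For $0<R\le1$, a *patch* on $B(z,R)$ is a function

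$$\varphi(x)=\chi(\|x-z\|^2/R^2)\,a(x),\qquad a\text{ affine},\quad |a(z)|\le\omega R^3,\quad\|\nabla a\|\le\omega R^2. \tag{4.1}$$

By Leibniz's rule, the absolute constant $\omega\in(0,1)$ can be chosen so that $\|D^l\varphi\|\le\frac12R^{3-l}$ for $l=0,\dots,3$. The patch equals $a$ on $B(z,R/2)$. Its second and third derivatives vanish outside the *shell* $R/2<\|x-z\|<R$.

LEMMA 4.1. *Suppose that the balls $B(z_i,R_i)$ have disjoint shells and that $\sum_iR_i\le\frac12$. Let*

$$f^k(x)=\tfrac12\|x\|^2+\langle g_k,x\rangle+\sum_i\varphi_i^k(x),\qquad k\in\mathbf q, \tag{4.2}$$

*where $\|g_k\|\le2$ and $\varphi_i^k$ is a patch on $B(z_i,R_i)$. Then the $f^k$ are strongly convex. If the minimizer of $\max_kf^k$ has norm at most $1$, this ordinary min-max problem satisfies Assumption 1.1 with $M=5$.*

*Proof.* The series converges uniformly, together with its first two derivatives. Since the shells are disjoint, the second and third derivatives of each partial sum of patches have norm at most $\frac12$. Hence $\frac12I\preceq\nabla^2f^k\preceq\frac32I$, and $\nabla^2f^k$ is $\frac12$-Lipschitz. On $B(0,2)$ we have $\|\nabla f^k\|\le5$. ∎

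LEMMA 4.2. *Suppose that $R_i\in(0,1]$ and that $R_{i+1}=\omega R_i^2/2$, except at $S$ indices, at which*

$$\omega R_{i+1}/2\ge(\omega R_i/2)^{2^{3/5}}. \tag{4.3}$$

*Then, for all sufficiently small $\varepsilon$, $R_i\le\varepsilon$ implies $i\ge L(\varepsilon)+\frac25S-L(\omega R_0/2)$.*

*Proof.* The number $\log_2(2/(\omega R_i))$ doubles at each regular index and grows by a factor of at most $2^{3/5}$ at each exceptional one. For small $\varepsilon$, $R_i\le\varepsilon$ forces $i$ to lie beyond all exceptional indices. Then $\log_2(1/\varepsilon)\le2^{i-2S/5}\log_2(2/(\omega R_0))$. ∎

Note that $2^{3/5}>3/2$, so (4.3) holds for small $R_i$ when $R_{i+1}$ is a fixed positive multiple of $R_i^{3/2}$.

The example in section 1 suggests that each function can cause one slow step. In fact the same function can cause one in each of $\ell$ coordinates. We denote the coordinate vectors by $\mathbf e_1,\dots,\mathbf e_n$.

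THEOREM 4.3. *Let $n\ge1$, $q\ge2$, $\rho>0$, and $\tau>3/2$. There are an ordinary min-max problem satisfying Assumption 1.1 with $M=5$ and a point $x_0\in B(\hat x,\rho)$ such that the sequence (1.3) converges to $\hat x$ and satisfies*

$$e_{i+1}\ge e_i^\tau>0$$

*for at least $\ell(q-\ell)$ indices $i$. For all sufficiently small $\varepsilon$, it needs at least $L(\varepsilon)+\frac25\ell(q-\ell)-C_\rho$ iterations to reach $e_i\le\varepsilon$, where $C_\rho$ depends only on $\rho$.*

*Proof.* We first choose the parameters. Set $R_0:=\min\{\rho/2,1/8\}$. The indices $i$ are arranged in stages $l=1,\dots,\ell$. Stage $l$ consists of one or more *regular* indices, followed by $q-\ell$ *special* indices labeled $(l,k)$, $k=1,\dots,q-\ell$. All indices after the last stage are regular.

At a regular index put $R_{i+1}:=\omega R_i^2/2$. At the special index $i$ labeled $(l,k)$ put

$$c_i:=\omega R_i^3,\qquad t_i:=\tfrac12\sqrt{c_i/W_l},\qquad\delta_{l,k}:=c_i/t_i,\qquad R_{i+1}:=t_i/8.$$

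Here $W_l:=1+\sum_{l'<l}1/\gamma_{l'}$, and $\gamma_l$ is the smallest $t_i$ of stage $l$. In both cases $R_{i+1}\le R_i/4$.

The number $W_l$ is known before stage $l$ begins. By taking enough regular indices in that stage, we can therefore ensure that each of its special indices satisfies (4.3) and

$$\delta_{l,k}\le\tfrac12\delta_{l-1,k},\qquad 2R_{i+1}\ge\big(23\sqrt{W_l}\,R_i\big)^\tau, \tag{4.4}$$

where $\delta_{0,k}:=1$.

The $q$ vectors in (4.2) are

$$g_k=\sum_{l=1}^\ell\delta_{l,k}\mathbf e_l\quad(k\le q-\ell),\qquad g_{q-\ell+l}=-\gamma_l\mathbf e_l\quad(1\le l<\ell),\qquad g_q=0.$$

They have norm at most $1$. The function $G(y):=\max_k\langle g_k,y\rangle$ is nonnegative, and it vanishes at $-t\mathbf e_\ell$ for $t\ge0$.

Next we define the iterates. Let $x_0:=2R_0\mathbf e_1$, and let $x_{i+1}$ minimize

$$\Phi_i(y):=\tfrac12\|y\|^2+\begin{cases}G(y)+\omega R_i^2\langle\mathbf e_\ell,y-x_i\rangle,& i\text{ regular},\\ \max\{G(y),\ \langle g_k,y\rangle+c_i\},& i\text{ labeled }(l,k).\end{cases}$$

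For regular $i$ we get $x_{i+1}=-\omega R_i^2\mathbf e_\ell$, so $\|x_{i+1}\|=2R_{i+1}$. For $i$ labeled $(l,k)$ we claim that

$$2R_{i+1}\le\|x_{i+1}\|\le\sqrt{2c_i}\le23\sqrt{W_l}\,R_{i+1}. \tag{4.5}$$

The middle inequality holds because $\Phi_i(0)=c_i$ and $\Phi_i(y)\ge\frac12\|y\|^2$. The last one follows from the definitions. For the first, observe that

$$\Phi_i(-t_i\mathbf e_l)\le\tfrac12t_i^2+\gamma_lt_i\le\tfrac32t_i^2=\frac{3c_i}{8W_l}.$$

Now let $\|y\|\le t_i/4=2R_{i+1}$, and put $v:=\Phi_i(y)-\frac12\|y\|^2\ge0$. We have $\langle g_k,y\rangle+c_i\le v$, and $-y^{l'}\le v/\gamma_{l'}$ for $l'<l$. Using (4.4), we obtain

$$W_lv\ge c_i+\sum_{l'=l}^{\ell}\delta_{l',k}y^{l'}\ge c_i-2\delta_{l,k}\frac{t_i}4=\frac{c_i}2.$$

Thus $\Phi_i(y)>\Phi_i(-t_i\mathbf e_l)$, which proves (4.5).

Finally we define the functions. For every $i$ we have $\|x_i\|\ge2R_i$ and $\|x_{i+1}\|\le R_i/2$. The balls $B(x_i,R_i)$ are therefore disjoint and miss the origin. For regular $i$, give every $f^k$ the patch on $B(x_i,R_i)$ with $a(y)=\omega R_i^2\langle\mathbf e_\ell,y-x_i\rangle$. For $i$ labeled $(l,k)$, give $f^k$ alone the patch with $a\equiv c_i$.

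All $f^k$ vanish at $0$, and $\nabla f^q(0)=0$. So $\hat x=0$, and Lemma 4.1 applies. By construction $f^0_{x_i}=\Phi_i$, and hence $x_{i+1}=N(x_i)$.

A special index $i$ of stage $l$ is preceded by an index of the same stage, so $e_i\le23\sqrt{W_l}R_i$. By (4.4) and (4.5), $e_{i+1}\ge e_i^\tau$. Since $e_i\ge R_i$ for all $i$, Lemma 4.2 gives the iteration bound. ∎

## 5. An algorithm with fewer slow steps.

If $\hat J$ were known, only the singular values of the single matrix $A_{\hat J}$ could cause slow steps.

PROPOSITION 5.1. *Suppose that Assumption 1.1 holds. There is a constant $K_3$ such that, if $\|x-\hat x\|\le\eta\le\min\{\bar\rho,1/q\}$, $\eta>0$, and $A_{\hat J}$ has no singular value in $(\eta^5,\eta^{1/2})$, then every $\hat J$-candidate $y$ for $(x,\eta)$ satisfies $\|y-\hat x\|\le K_3\eta^2$.*

*Proof.* In Lemma 2.3, $w$ is now supported in $\hat J$. Let $u$ be its orthogonal projection onto the span of the right singular vectors of $A_{\hat J}$ with singular values at least $\eta^{1/2}$. By (2.7),

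$$\|A(u-w)\|=O(\eta^5),\qquad\|u\|_1\le\sqrt q\,\eta^{-1/2}\|Aw\|=O\big((d+\eta^2)/\eta\big).$$

Since $u$ is supported in $\hat J$, (2.5) gives $|\langle s,u\rangle|\le\Gamma\eta^3\|u\|_1$. So (2.8) yields $d^2=O(\eta^2d+\eta^4)$. ∎

As $\hat J$ is unknown, we let every member of $\mathcal J:=\{J\subset\mathbf q:|J|\le\nu\}$ propose a point, and we take a weighted vote. The proposals can be judged one iteration later: two steps of order $3/2$ locate $\hat x$ to order $9/4$, which is better than quadratic.

ALGORITHM 5.2 (solves problem (1.1) locally).

**Parameters.** $\Gamma$ as in section 2, and $\kappa:=K_3+1$.

**Data.** $x_0\in\Re^n$.

**Step 0.** Set $i=0$, and give each $J\in\mathcal J$ weight $1$.

**Step 1.** Form the Taylor polynomials at $x_i$. Compute $\bar x_i:=N(x_i)$ and $\eta_i:=2\|\bar x_i-x_i\|$. If $\eta_i=0$, stop.

**Step 2.** If $i\ge1$, halve the weight of each $J$ with $\|y_{J,i-1}-\bar x_i\|>\kappa\eta_{i-1}^2$.

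**Step 3.** For each $J\in\mathcal J$, let $y_{J,i}$ be a $J$-candidate for $(x_i,\eta_i)$ if there is one. Otherwise let $y_{J,i}:=\bar x_i$.

**Step 4.** Choose $J$ to maximize the total weight of $\{J'\in\mathcal J:\|y_{J',i}-y_{J,i}\|\le2\kappa\eta_i^2\}$. Set $x_{i+1}:=y_{J,i}$, increase $i$ by one, and return to Step 1.

Choices may be made by any fixed rule. Only Step 1 evaluates the problem data.

THEOREM 5.3. *There are constants $K,\rho>0$, depending only on $M$ and $m$, with the following property. If Assumption 1.1 holds and $\|x_0-\hat x\|\le\rho$, then Algorithm 5.2 satisfies $e_{i+1}=O(e_i^{3/2})$ at every step and takes $O(r\log(2q/r))$ $K$-slow steps. For every $\varepsilon\in(0,\frac12]$, it reaches $e_i\le\varepsilon$ in at most $L(\varepsilon)+O(r\log(2q/r))$ iterations.*

*Proof.* Let $K:=9(3\kappa+1)$, and take $\rho\le\min\{\bar\rho/3,1/(2K)\}$ small. If $e_i\le\rho$, Lemma 2.1 gives $\|\bar x_i-\hat x\|\le e_i/2$, so $e_i\le\eta_i\le3e_i$. In particular, the algorithm stops only at $\hat x$.

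All proposals $y_{J,i}$ lie within $(\Gamma+K_1)\eta_i^{3/2}$ of $\hat x$. Hence $e_{i+1}=O(e_i^{3/2})$ and $\|\bar x_{i+1}-\hat x\|=O(\eta_i^{9/4})$. For small $\rho$ it follows by induction that

$$e_{i+1}\le e_i,\qquad\eta_{i+1}\le\eta_i^{4/3},\qquad\|\bar x_{i+1}-\hat x\|\le\eta_i^2. \tag{5.1}$$

We first bound the number $Z$ of times that the weight of $\hat J$ is halved. A $\hat J$-candidate always exists, since $\hat x$ is one. By Proposition 5.1 and (5.1), the proposal $y_{\hat J,i}$ can be penalized only if $\eta_i>1/q$ or if $A_{\hat J}$ has a singular value in $(\eta_i^5,\eta_i^{1/2})$. The first case occurs $O(\log\log4q)$ times. There are at most $\nu$ singular values, and each lies in at most nine of these intervals, because $(4/3)^9>10$. Thus $Z=O(\nu+\log\log4q)$.

Next consider a step $i$ with $e_{i+1}>0$. Call $J$ *accurate* if $\|y_{J,i}-\bar x_{i+1}\|\le\kappa\eta_i^2$. Suppose that the accurate sets carry more than half of the weight in Step 4. Their proposals are within $2\kappa\eta_i^2$ of each other, so the winning family also carries more than half of the weight. It must then contain an accurate set, and therefore

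$$e_{i+1}\le2\kappa\eta_i^2+\kappa\eta_i^2+\eta_i^2\le Ke_i^2.$$

So after a $K$-slow step, sets carrying at least half of the weight are penalized, and the total weight is multiplied by at most $3/4$. After $S$ such steps,

$$2^{-Z}\le(3/4)^S|\mathcal J|\le(3/4)^S(3q/\nu)^\nu.$$

Since $\log_2 2q\le\nu\log_2(2q/\nu)$, this gives $S=O(\nu\log(2q/\nu))$. As $r\le\nu\le(m+1)r$, we get $S=O(r\log(2q/r))$. The iteration bound follows as in Theorem 3.4. ∎

## 6. A lower bound for all deterministic algorithms.

A *deterministic second-order algorithm* chooses $x_{i+1}$ as an arbitrary function of the values, gradients, and Hessians of all the $f^k$ at $x_0,\dots,x_i$. It may know $F$, $M$, and $\rho$. By translation we may take $x_0=0$.

THEOREM 6.1. *Let $n\ge1$, $q\ge2$, $\rho>0$, and $S:=\ell\lfloor\log_2(q/\ell)\rfloor$, so that $S\ge\frac19r\log_2(2q/r)$. For every deterministic second-order algorithm there is an ordinary min-max problem satisfying Assumption 1.1 with $M=5$ and $\|x_0-\hat x\|\le\rho$, such that, for all sufficiently small $\varepsilon$,*

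$$e_i\le\varepsilon\quad\Longrightarrow\quad i\ge L(\varepsilon)+\tfrac25S-C_\rho.$$

*The constant $C_\rho$ depends only on $\rho$.*

*Proof.* We begin with the parameters. Call the indices $i_0,\dots,i_0+S-1$ *special* and the others *regular*. Split the special indices into $\ell$ groups $\mathcal S_1,\dots,\mathcal S_\ell$ of equal size. Below, $b$ always denotes a special index. Set $R_0:=\min\{\rho,1/8\}$ and

$$R_{i+1}:=\omega R_i^2/2\quad(i\text{ regular}),\qquad \delta_i:=\sqrt{\omega R_i^3/5},\quad R_{i+1}:=\frac{\delta_i}{8\ell}\quad(i\text{ special}).$$

Then $R_{i+1}\le R_i/2$ and $\sum_{b\ge i}\delta_b\le R_i$ for all $i$.

Identify $\Re^\ell$ with the span of $\mathbf e_1,\dots,\mathbf e_\ell$, and write $\mathbf e:=\mathbf e_\ell$. Choose affinely independent vectors $v_1,\dots,v_\ell\in\Re^\ell$, orthogonal to $\mathbf e$, with norms at most $1$ and sum $0$. Given signs $\pi_b$ for $b<i$, let $\mathcal H_i\subset\Re^\ell$ be the hyperplane through the points

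$$v_j+\sum_{b\in\mathcal S_j,\ b<i}\pi_b\delta_b\mathbf e,\qquad j=1,\dots,\ell, \tag{6.1}$$

and let $\mathbf n_i\in\Re^\ell$ be a unit normal to it.

As $i_0\to\infty$, we have $\sum_b\delta_b\to0$. We can thus fix $i_0$ so large that (4.3) holds at all special indices and that, for all $i$ and all signs, two further properties hold. First, $\langle\mathbf n_i,\mathbf e\rangle^2\ge\frac12$. Second, every point of $\mathcal H_i$ of norm at most $\sum_b\delta_b$ has barycentric coordinates in $[1/(2\ell),1]$ with respect to (6.1).

We use one function for each pair $(j,\vartheta)$ with $j\le\ell$ and $\vartheta\in\{-1,1\}^{\mathcal S_j}$. There are at most $q$ pairs, and we repeat a function if necessary. The functions are built in rounds. Before round $i$, on a ball $U_i=B(z_i,R_i)$ containing none of $x_0,\dots,x_{i-1}$, they have the form

$$f^{j,\vartheta}(x)=\tfrac12\|x\|^2+\alpha_j(x)+\sum_{b\in\mathcal S_j}\vartheta_b\beta_b(x). \tag{6.2}$$

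Here $\alpha_j$ and $\beta_b$ are affine, $\nabla\alpha_j=v_j+c_i$ for some vector $c_i$, and $\nabla\beta_b=\delta_b\mathbf e$. We also maintain the following properties.

(a) $\beta_b(z_i)=0$ for $b\ge i$, and $\pi_b\beta_b\ge0$ on $U_i$ for $b<i$.

(b) The functions $h_j:=\alpha_j+\sum_{b\in\mathcal S_j,\,b<i}\pi_b\beta_b$ have a common value at $z_i$.

(c) The point $w_i:=-z_i-c_i$ lies in $\mathcal H_i$, and $\|w_i\|\le\sum_{b<i}\delta_b$.

Initially, (6.2) holds everywhere, with $z_0=c_0=0$, $\alpha_j=\langle v_j,\cdot\rangle$, and $\beta_b=\delta_b\langle\mathbf e,\cdot\rangle$.

Let $\lambda_j$ be the barycentric coordinates of $w_i$. On $U_i$, the current cost is at least $\frac12\|x\|^2+\sum_j\lambda_jh_j(x)$, with equality at $z_i$ by (a) and (b). The gradient of this minorant at $z_i$ is $z_i+c_i+w_i=0$. Hence $z_i$ is a local minimizer of the current cost.

In round $i$, the point $x_i$ is already determined by the previous answers. We describe two possible updates, one for each sign $\pi$.

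*Regular round.* Add $\pi\omega R_i^2\langle\mathbf n_i,x-z_i\rangle$ to every $\alpha_j$, and set $z_{i+1}:=z_i-\pi\omega R_i^2\mathbf n_i$. Add constants to the $\beta_b$, $b>i$, so that they vanish at $z_{i+1}$.

Then $w_{i+1}=w_i$. Property (b) persists because the differences of the gradients of the $h_j$ are orthogonal to $\mathbf n_i$. Each function (6.2) changes by an affine function whose gradient has norm $\omega R_i^2$ and whose value at $z_i$ has modulus at most $\omega R_i^2\sum_{b>i}\delta_b\le\omega R_i^3$.

*Special round, $i\in\mathcal S_{j}$.* Put $\pi_i:=\pi$, which determines $\mathcal H_{i+1}$. The point $w_i+\pi\lambda_j\delta_i\mathbf e$ lies in $\mathcal H_{i+1}$. So the projection of $w_i$ onto $\mathcal H_{i+1}$ is

$$w_{i+1}:=w_i+\pi\lambda_j\delta_i\langle\mathbf e,\mathbf n_{i+1}\rangle\mathbf n_{i+1}.$$

Set $c_{i+1}:=c_i$ and $z_{i+1}:=-w_{i+1}-c_i$. Then (c) persists, and

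$$\|z_{i+1}-z_i\|\le\delta_i,\qquad\pi\langle\mathbf e,z_i-z_{i+1}\rangle\ge\frac{\delta_i}{4\ell}=2R_{i+1}.$$

Add $2\pi\delta_i^2$ to $\beta_i$ and subtract $2\delta_i^2$ from $\alpha_j$. Add constants to the $\beta_b$, $b>i$, so that they vanish at $z_{i+1}$.

Now $\pi\beta_i\ge0$ on $B(z_i,2\delta_i)\supset U_{i+1}$. The new functions $h_1,\dots,h_\ell$ agree at $z_i$. Since $z_{i+1}-z_i$ is normal to $\mathcal H_{i+1}$, they also agree at $z_{i+1}$, which is (b). Each function (6.2) changes by a constant of modulus at most $4\delta_i^2+\delta_iR_{i+1}\le\omega R_i^3$.

In both kinds of round, $U_{i+1}\subset B(z_i,R_i/2)$. So (a) persists, and the changes can be realized on $U_{i+1}$ by adding patches on $U_i$. The two possible centers $z_{i+1}$ are at least $4R_{i+1}$ apart. We choose $\pi$ so that

$$\|x_i-z_{i+1}\|\ge2R_{i+1}, \tag{6.3}$$

add the patches, and then answer the query at $x_i$. All later patches are supported in $U_{i+1}$, so they affect none of the answers given so far.

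The shells of the $U_i$ are disjoint. By Lemma 4.1 every intermediate cost is convex, so $z_i$ is its global minimizer. The costs converge uniformly, and hence the limit problem has the solution $\hat x=\lim z_i\in\bigcap_iU_i$. In particular, $\|\hat x\|\le R_0\le\rho$, and Lemma 4.1 gives Assumption 1.1. On this problem the algorithm generates the points $x_i$, and (6.3) gives $e_i\ge R_{i+1}$. Lemma 4.2 completes the proof. ∎

## 7. Conclusion.

Under Assumption 1.1, degeneracy can interrupt the local quadratic convergence of the Polak–Qi–Sun method arbitrarily late, but only $O(rq\log2r)$ times. For ordinary min-max problems it can do so $\Omega(rq)$ times, while the best possible additive cost for a deterministic second-order algorithm is of order $r\log(2q/r)$.

Our bounds for Newton's method differ by the factor $\log2r$, which enters through Lemma 3.3, and we do not know whether it is needed. The lower bounds take effect only at extremely high accuracies, so they limit what can be proved rather than predict floating point behavior. Finally, Algorithm 5.2 is economical only in evaluations: it requires a value of $M$ and examines up to $(3q/\nu)^\nu$ index sets per iteration. It remains open whether the same bound can be attained by solving polynomially many convex subproblems per iteration.
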